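# THE OPTIMAL FORGETTING RATE OF REALIZATIONS OF DOEBLIN CHAINS WITH HYPERSURFACE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain can be realized by i.i.d. random mappings in many ways. We ask how fast the best realization forgets its initial state. We consider Doeblin chains on a compact manifold of dimension at least two, whose transition laws have smooth positive densities on hypersurfaces with finite order of contact. For these chains we give an explicit exponent $\Lambda$, depending only on the kernel, such that the supremum of the almost sure exponential forgetting rates over all realizations is $\max(-\Lambda,0)$. Some realization makes every Hölder function of the chain L-mixing with respect to the driving noise if and only if $\Lambda<0$. If $\Lambda>0$, no realization forgets, even in probability. Reversible chains of this class have $\Lambda<0$. Among real-analytic chains that are exactly in equilibrium after two steps, $\Lambda$ takes arbitrarily large values of both signs.

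**Key words:** random mappings, Doeblin condition, L-mixing, co-adapted couplings, Lyapunov exponents, standard filtrations.

## 1. Introduction

Writing a Markov chain as a recursion $X_n=T_nX_{n-1}$ with i.i.d. random mappings $T_n$ is a common device in simulation, time series analysis and the statistics of hidden Markov models. Every kernel $P$ on a Polish space has such a *realization*, see [14], and usually it has many. A realization is most useful when trajectories driven by the same mappings approach each other.

Gerencsér, Michaletzky and Molnár-Sáska [10] use realizations in their study of the exponential stability and L-mixing of predictive filters. Their Lemma 3.1 asserts that the Doeblin condition $P^m(x,\cdot)\ge\delta\nu$ yields a realization in which $T_m\cdots T_1$ is constant with probability at least $\delta$. For $m=1$ this is the classical splitting construction. For $m\ge2$ that construction realizes $P^m$, which is enough for their main theorem. For one-step mappings, however, the assertion fails: in Example 2.1 below, distinct trajectories almost surely never meet, whatever the realization.

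L-mixing does not require trajectories to meet. It is therefore natural to ask for a bound of the kind proved for the filter in [10],
$$\rho(T_n\cdots T_1x,\;T_n\cdots T_1x')\le C(\omega)e^{-\alpha n},\tag{1}$$
where $\rho$ is the distance. *What is the best exponent $\alpha$ over all realizations of a given Doeblin kernel, and must it be positive?*

We answer this question for kernels whose noise has codimension one, in the sense of Definition 2.1. The main result, Theorem 5.1, identifies the supremum of the admissible exponents as $\max(-\Lambda,0)$, with $\Lambda$ given by (5). The formula involves only one-step transition probabilities, the invariant law and a finite-dimensional minimization. Theorem 5.2 derives the criterion for L-mixing, and Section 6 examines the sign of $\Lambda$.

For a *given* realization, forgetting is classically studied through average contraction and Lyapunov exponents, see [2, 6]. Doukhan and Truquet [7] recently exhibited uniformly ergodic autoregressions that are not functions of their natural innovations. Our result optimizes over all choices of innovations. Coarse Ricci curvature [16] also optimizes over couplings, but for one pair of points at a time and in a prescribed metric.

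The existence of *some* forgetting realization goes back to Rosenblatt [18] for countable state spaces and to Hanson [12] under a one-step minorization. The known obstruction is non-standardness of the filtration. Vershik [19] lists the standardness of stationary Markov chains with infinitely many states as an open problem, and monotone chains are treated in [13]. An inhomogeneous example of Tsirelson, developed in [5], already shows that fast mixing does not force standardness. Like our lower bound, it uses transition laws with small overlaps. For our class of kernels, Theorem 5.2 shows that $\Lambda>0$ forces non-standardness.

Several tools are borrowed. Small powers of the distance serve as Lyapunov functions, as in [2], and are truncated as in [11]. We use random partitions as in [3] and rejection sampling with shared randomness as in [15]. The minimization in (4) resembles the control capacity of [17].

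## 2. Hypersurface kernels

Let $\mathcal X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho$ and tangent spaces $\mathcal T_x$. Fix a Borel choice of $v(x,x')\in\mathcal T_x$ with $\exp_xv(x,x')=x'$ and $|v(x,x')|=\rho(x,x')$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Phi:\mathcal X\times\mathcal X\to\mathbb R/\mathbb Z$ be smooth, and write $|\Phi|$ for its distance from $0$. Put
$$Z=\{\Phi=0\},\qquad Z_x=\{y:(x,y)\in Z\},\qquad a=D_x\Phi,\qquad b=D_y\Phi .$$
Thus $a(x,y)$ and $b(x,y)$ are linear forms on $\mathcal T_x$ and $\mathcal T_y$, respectively.

**DEFINITION 2.1.** *A Markov kernel $P$ on $\mathcal X$ is a hypersurface kernel if, for some such $\Phi$:*

*i. $b\ne0$ everywhere on $Z$;*

*ii. $P(x,\cdot)$ is carried by $Z_x$, and its density with respect to surface measure is a smooth positive function on $Z$;*

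*iii. for $x'\ne x$ and $0\ne v\in\mathcal T_x$, the restrictions of $\Phi(x',\cdot)$ and $a(x,\cdot)v$ to $Z_x$ have no zero of infinite order.*

By (i), the $Z_x$ form a smooth, locally trivial family of compact hypersurfaces. For real-analytic data, (iii) only says that neither function vanishes identically on a component of $Z_x$.

**EXAMPLE 2.1.** On $\mathbb R^d/\mathbb Z^d$ let $X_n=X_{n-1}+\xi_n/5$, where the $\xi_n$ are independent and uniform on the unit sphere. Near $Z$ take $\Phi=\rho-1/5$. The zeros in (iii) have order at most two. The sum of two steps has a density bounded below near the origin, so the Doeblin condition holds for some $m$.

**LEMMA 2.1.** *For a hypersurface kernel there is $\beta_0\in(0,1]$ such that, for all $x'\ne x$ and $0\neq v\in\mathcal T_x$,*
$$\int|\Phi(x',y)|^{-\beta_0}P(x,dy)\le C\rho(x,x')^{-\beta_0},\tag{2}$$
$$\int|a(x,y)v|^{-\beta_0}P(x,dy)\le C|v|^{-\beta_0}.\tag{3}$$

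*Proof.* We first note a general fact.

(∗) Suppose that functions $f$ on compact manifolds form a smooth family over a compact parameter set, and that none has a zero of infinite order. Then $\int|f|^{-\beta_0}$ is uniformly bounded for some $\beta_0>0$.

Indeed, near any given parameter and point, either $|f|$ is bounded below, or in a chart some directional derivative of some order $j\ge1$ is bounded away from zero. On an interval, $|f^{(j)}|\ge c$ implies that $\{|f|\le\epsilon\}$ has length at most $C_j(\epsilon/c)^{1/j}$, see [4]. Fubini's theorem and a finite covering give (∗).

Now fix a small $t_0>0$. Apply (∗) to the functions $\Phi(x',\cdot)$ on $Z_x$ with $\rho(x,x')\ge t_0$. Apply it also to $t^{-1}\Phi(\exp_x(tv),\cdot)$ on $Z_x$, with $|v|=1$ and $0\le t\le t_0$, lifting $\Phi$ to a real number near $0$. This second family is smooth up to $t=0$, where it equals $a(x,\cdot)v$. □

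In particular, $P(x,Z_{x'})=0$ for $x'\neq x$, so the transition laws are pairwise singular.

## 3. Realizations, couplings and L-mixing

A *realization* of $P$ is a sequence $T_nx=f(x,U_n)$, where $f$ is Borel, the $U_n$ are i.i.d. in a Polish space, and $T_nx$ has law $P(x,\cdot)$ for every $x$. Continuity in $x$ is not required. We write $X_n(x)=T_n\cdots T_1x$.

A process $(X_n,X_n')$ is a *co-adapted coupling* if, given $\mathcal G_n=\sigma(X_j,X'_j:j\le n)$, the variables $X_{n+1}$ and $X'_{n+1}$ have laws $P(X_n,\cdot)$ and $P(X_n',\cdot)$. We then write $\rho_n=\rho(X_n,X_n')$. Two trajectories of a realization form such a coupling. For a hypersurface kernel, singularity shows that $\rho_0>0$ implies $\rho_n>0$ for all $n$, almost surely.

The *Doeblin condition* requires $P^m(x,\cdot)\ge\delta\nu$ for all $x$, with some $m\ge1$, $\delta>0$ and probability measure $\nu$. It implies that $P^n(x,\cdot)$ converges to the unique invariant law $\pi$ in total variation, geometrically and uniformly in $x$.

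Given a realization, let $X_0\sim\pi$ be independent of the noise, and put
$$X_n=X_n(X_0),\qquad\mathcal F_n=\sigma(X_0,U_1,\dots,U_n),\qquad\mathcal F_n^+=\sigma(U_j:j>n).$$

**DEFINITION 3.1** (see [9]). *For a bounded Borel function $g$ with values in a Euclidean space, $g(X_n)$ is L-mixing with respect to $(\mathcal F_n,\mathcal F_n^+)$ if $\sum_\tau\gamma_q(\tau)<\infty$ for every $q\geq1$, where*
$$\gamma_q(\tau)=\sup_{n\ge\tau}\mathrm E^{1/q}\|g(X_n)-\mathrm E(g(X_n)\mid\mathcal F^+_{n-\tau})\|^q .$$

Throughout, L-mixing refers to these $\sigma$-algebras of the driving noise.

## 4. The intrinsic exponent

From now on $P$ is a hypersurface kernel satisfying the Doeblin condition, and $\mu(dx,dy)=\pi(dx)P(x,dy)$. For $v\in\mathcal T_x$ define
$$H_x(v)=\exp\int\log|a(x,y)v|\,P(x,dy),\qquad H_x(0)=0.$$
Then $H_x(tv)=|t|H_x(v)$. By (3) and Jensen's inequality, $c|v|\le H_x(v)\le C|v|$.

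The function $H$ is continuous on the tangent bundle. Indeed, on unit vectors (3) shows that $\log H_x(v)$ differs by at most $C\epsilon^{\beta_0}$ from the continuous function $\int\log(|av|+\epsilon)P(x,dy)$.

**DEFINITION 4.1.** *For $(x,y)\in Z$ let*
$$\kappa(x,y)=\min\{H_y(w):\ w\in\mathcal T_y,\ b(x,y)w=1\}.\tag{4}$$
*The intrinsic exponent of $P$ is*
$$\Lambda=\int\log\kappa\;d\mu .\tag{5}$$

Since $1/\kappa=\max_{|w|=1}|bw|/H_y(w)$, the function $\kappa$ is continuous and positive.

**REMARK 4.1.** The exponent depends only on $P$. The metric does not enter (4). Another choice of $\Phi$ multiplies $(a,b)$ by a nonvanishing continuous function $\chi$ on $Z$. This adds $\int\log|\chi(y,z)|P(y,dz)-\log|\chi(x,y)|$ to $\log\kappa$, and the added term has $\mu$-mean zero.

To interpret (4), note that small displacements $v$ at $x$ and $w$ at $y$ must satisfy $av+bw=0$ to first order. Thus one scalar is inherited from the past. The other $d-1$ coordinates of $w$ are free, and (4) chooses them to minimize the mean logarithm of the scalar inherited at the next step.

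The following lemma turns stationary averages into one-step averages.

**LEMMA 4.1.** *Let $k$ be continuous and positive on $Z$, and let $\lambda=\int\log k\,d\mu$. There are a bounded Borel function $\psi$ and a constant $K>0$ with the following property. For $x\ne x'$ and $v=v(x,x')$, put*
$$W(x,x')=e^{\psi(x)}H_x(v),\qquad R(y)=\frac{e^{\psi(y)}k(x,y)|a(x,y)v|}{W(x,x')} .$$
*Then $R\le C$, $\int R^{-\beta_0}P(x,dy)\le C$, and*
$$\int\log R\;P(x,dy)=\lambda,\qquad\int R^s\,P(x,dy)\le e^{s\lambda+Ks^2}\quad(|s|\le\beta_0/2).\tag{6}$$

*Proof.* Let $h(x)=\int\log k(x,y)P(x,dy)$ and $\psi=\sum_{n\ge0}P^n(h-\lambda)$. The series converges uniformly, and $\psi-P\psi=h-\lambda$. This gives the identity in (6). The first two bounds follow from $c|v|\le H_x(v)\le C|v|$ and (3). They show that $\int(\log R)^2e^{\beta_0|\log R|/2}P(x,dy)$ is uniformly bounded. Now integrate $e^t\le1+t+t^2e^{|t|}$ with $t=s\log R$. □

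We set $W(x,x)=0$, so that $c\rho\le W\le C\rho$ everywhere.

## 5. The optimal forgetting rate

We can now state the main result.

**THEOREM 5.1.** *Let $P$ be a hypersurface kernel satisfying the Doeblin condition.*

*i. Every co-adapted coupling started from two distinct points satisfies*
$$\liminf_{n\to\infty}\frac1n\log\rho_n\ge\min(\Lambda,0)\quad\text{almost surely}.$$

*ii. If $0<\alpha<-\Lambda$, there is a realization such that, for every $x,x'$, inequality (1) holds for all $n$ with an almost surely finite $C(\omega)=C_{x,x'}(\omega)$. Moreover, for some $\alpha_0>0$,*
$$\sup_{x,x'}\mathrm E\rho(X_n(x),X_n(x'))\le Ce^{-\alpha_0n}.\tag{7}$$

*iii. If $\Lambda>0$, there are $\beta\in(0,1/4]$ and $C$ such that every co-adapted coupling satisfies $\mathrm E\rho_n^{-\beta}\le C\,\mathrm E\rho_0^{-\beta}$ for all $n$.*

In Example 2.1 we have $|b|=1$ and $H_x(v)=|v|\exp\mathrm E\log|\xi^1|$, where $\xi^1$ is one coordinate of $\xi_n$. Hence $\Lambda=-\log2$ for $d=2$ and $\Lambda=-1$ for $d=3$. The obvious realization, by translations, preserves distances. On the two-dimensional torus other realizations asymptotically contract them by a factor arbitrarily close to $1/2$ per step, and none does better.

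We need two auxiliary results. The first limits what any coupling can do. Put $\beta_1=\beta_0/4$.

**PROPOSITION 5.1.** *Take $k=\kappa$ in Lemma 4.1. For a co-adapted coupling with $\rho_0>0$, let $W_n=W(X_n,X_n')$. Then, for $0<\beta\le\beta_1$,*
$$\mathrm E(W_{n+1}^{-\beta}\mid\mathcal G_n)\le e^{-\beta\Lambda+K\beta^2}W_n^{-\beta}+C,\tag{8}$$
$$\mathrm E(\log W_{n+1}\mid\mathcal G_n)\ge\log W_n+\Lambda-C\rho_n^{\beta_1},\tag{9}$$
*where $C$ does not depend on the coupling.*

*Proof.* Let $x\ne x'$, $y\in Z_x$ and $y'\in Z_{x'}$, and put $v=v(x,x')$, $w=v(y,y')$. Since $\Phi$ is Lipschitz and $\Phi(x',y')=0$,
$$\frac{W(y,y')}{W(x,x')}\ge c\,\frac{|\Phi(x',y)|}{|v|}=:G(y).\tag{10}$$
We claim that also
$$\frac{W(y,y')}{W(x,x')}\ge R(y)-C_0|v|\tag{11}$$
for a constant $C_0$. As $R$ is bounded, this is immediate if $|v|$ is bounded away from zero, or if $|w|\ge C_1|v|$ for a suitably large $C_1$. In the remaining case, Taylor's formula and $\Phi(x,y)=\Phi(x',y')=0$ give $|av+bw|\le C|v|^2$. By (4),
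$$H_y(w)\ge\kappa|bw|\ge\kappa|av|-C|v|^2,$$
which proves (11).

If $C_0|v|^{1/2}\le1/2$, let $A=\{y:R(y)\ge|v|^{1/2}\}$. Otherwise let $A=\emptyset$. In both cases Lemma 4.1 gives $P(x,A^c)\le C|v|^{\beta_0/2}$. Define
$$\underline R=(1-C_0|v|^{1/2})R\ \text{ on }A,\qquad\underline R=G\ \text{ on }A^c .$$
By (10) and (11), $W(y,y')\ge\underline R(y)W(x,x')$ for *every* $y'\in Z_{x'}$.

By (2), $\int G^{-\beta_0}P(x,dy)\le C$, and $G$ is bounded above. The Cauchy–Schwarz inequality therefore bounds the integrals of $G^{-\beta}$, $|\log G|$ and $|\log R|$ over $A^c$ by $C|v|^{\beta_1}$. Together with (6), this gives
$$\int\underline R^{-\beta}P(x,dy)\le e^{-\beta\Lambda+K\beta^2}+C|v|^{\beta_1},\qquad\int\log\underline R\;P(x,dy)\ge\Lambda-C|v|^{\beta_1}.$$
The second bound is (9). The first gives (8), because $|v|^{\beta_1}W(x,x')^{-\beta}$ is bounded. □

Next we show that the minimum in (4) can be nearly achieved by one random mapping, which serves all nearby pairs at once.

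**PROPOSITION 5.2.** *Let $w(x,y)\in\mathcal T_y$ be a smooth field on $Z$ with $bw=1$. Apply Lemma 4.1 to $k(x,y)=H_y(w(x,y))$. Fix $0<\beta\le\beta_0/2$ and $\theta_1>e^{\beta\lambda+K\beta^2}$, and put $V=W^\beta$. For every sufficiently small $r>0$ there is a random Borel mapping $T^r$, with $T^rx\sim P(x,\cdot)$ for all $x$, such that*
$$\mathrm EV(T^rx,T^rx')\le\theta_1V(x,x')+C_r\,\rho(x,x')\quad\text{for all }x,x'.\tag{12}$$
*Moreover, $T^rx$ and $T^rx'$ are independent whenever $\rho(x,x')>4r$.*

*Proof. Step 1: transport between hypersurfaces.* For $(\bar x,z)\in Z$ consider the geodesic $\ell(t)=\exp_z(t\,w(\bar x,z))$. The field $(0,w)$ is transversal to $Z$. Hence, for small $t_0$, the map $(\bar x,z,t)\mapsto(\bar x,\ell(t))$ is a diffeomorphism of $Z\times(-t_0,t_0)$ onto a neighbourhood of $Z$.

For $x$ close to $\bar x$, uniformly by compactness, $\{\bar x\}\times Z_x$ lies in this neighbourhood. By the implicit function theorem it is the graph of a smooth function $t(\bar x,z,x)$, with
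$$t(\bar x,z,\bar x)=0,\qquad D_xt(\bar x,z,\bar x)=-a(\bar x,z).\tag{13}$$
Thus $S_{\bar x,x}(z)=\ell(t(\bar x,z,x))$ is a diffeomorphism of $Z_{\bar x}$ onto $Z_x$. The pull-back of $P(x,\cdot)$ under this map has a density $J(\bar x,z,x)$ with respect to $P(\bar x,dz)$. The density is smooth and equals $1$ at $x=\bar x$. For $x$ near $\bar x$ it therefore lies in $[1/2,2]$ and is uniformly Lipschitz in $x$.

*Step 2: the mapping.* Choose centres $\bar x_1,\dots,\bar x_I$ whose $r$-balls cover $\mathcal X$, and draw one radius uniformly from $[r,2r]$. Assign each $x$ to the first centre within that radius of it. Independently for each centre $\bar x$, draw i.i.d. pairs $(z_i,\zeta_i)$, $i\ge1$, with law $P(\bar x,\cdot)\otimes\mathrm{Unif}[0,2]$. If $x$ is assigned to $\bar x$, set
$$T^rx=S_{\bar x,x}(z_i),\qquad i=\min\{j:\zeta_j\le J(\bar x,z_j,x)\}.$$
Since $J\ge1/2$, almost surely this is defined for all $x$. It is rejection sampling, so given the radius $T^rx$ has law $P(x,\cdot)$. Points more than $4r$ apart have different centres, and so their images are independent.

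*Step 3: contraction.* Let $v=v(x,x')\neq0$. The centres of $x$ and $x'$ can differ only if the radius falls between $\rho(x,\bar x_j)$ and $\rho(x',\bar x_j)$ for some $j$. This has probability at most $I|v|/r$. Given a common centre $\bar x$, the accepted indices differ with probability at most
$$\int|J(\bar x,z,x)-J(\bar x,z,x')|\,P(\bar x,dz)\le C|v|.$$
Since $V$ is bounded, these two events contribute at most $C_r|v|$ to (12).

Outside them, $|v|\le4r$, and $y=T^rx=\ell(t)$ and $y'=T^rx'=\ell(t')$ lie on the same short geodesic. So $v(y,y')=(t'-t)\dot\ell(t)$. By (13) and smoothness,
$$v(y,y')=-(a(x,y)v)\,w(x,y)+O(r|v|).$$
The function $H$ is homogeneous and uniformly continuous on bounded sets. Hence
$$W(y,y')\le(R(y)+\epsilon_r)\,W(x,x'),$$
where $\epsilon_r$ is deterministic, independent of $x,x'$, and tends to $0$ with $r$. As $y\sim P(x,\cdot)$, (6) bounds the contribution of this case by $(e^{\beta\lambda+K\beta^2}+\epsilon_r^\beta)V(x,x')$. For small $r$ this proves (12). □

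*Proof (of Theorem 5.1).* (i) Put $\Lambda^-=\max(-\Lambda,0)$. Iterating (8) gives
$$\mathrm EW_n^{-\beta}\le(W_0^{-\beta}+Cn)\,e^{n(\beta\Lambda^-+K\beta^2)}.$$
By Markov's inequality and the Borel–Cantelli lemma, $\liminf n^{-1}\log\rho_n\ge-\Lambda^--K\beta$ almost surely. Let $\beta\to0$.

(iii) Choose $\beta\le\beta_1$ with $K\beta<\Lambda$. Then (8) gives $\mathrm EW_n^{-\beta}\le\mathrm EW_0^{-\beta}+C$. The additive constant can be absorbed, since $\rho_0$ is bounded.

(ii) We first choose the field $w$. Take a Borel minimizer in (4). It is bounded, so it is the $\mu$-almost everywhere limit of uniformly bounded smooth fields $w_j$. Replace $w_j$ by $w_j+(1-bw_j)b^\sharp/|b|^2$, where $b^\sharp$ is the vector dual to $b$. The limit is unchanged, and now $bw_j=1$, so $|w_j|$ is also bounded below. By dominated convergence, one of these fields has $\lambda<-\alpha$.

Fix this field, and choose $\beta\le\beta_0/2$ and $\theta_1,\theta_2$ with
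$$e^{\beta\lambda+K\beta^2}<\theta_1<\theta_2<\theta:=e^{-\alpha\beta}.$$
Fix $r$ as in Proposition 5.2. Since $V$ is comparable to $\rho^\beta$ and $\beta<1$, there is $\eta>0$ such that $\mathrm EV(T^rx,T^rx')\le\theta_2V(x,x')$ on $D=\{V<\eta\}$.

Next fix $r'\le r$ so small that $D$ contains all pairs at distance at most $4r'$. By (12), $\mathrm EV(T^{r'}x,T^{r'}x')\le C'V(x,x')$ everywhere. Finally choose $p\in(0,1)$ with $\theta_2+pC'\le\theta$.

Let the $T_n$ be independent, each distributed as $T^r$ with probability $1-p$ and as $T^{r'}$ with probability $p$. The pair $Y_n=(X_n(x),X_n(x'))$ is a Markov chain whose kernel $\mathbf P$ satisfies
$$\mathbf PV\le\theta V\ \text{ on }D,\qquad\mathbf P\ge p\,(P\otimes P)\ \text{ off }D.\tag{14}$$

Let $\sigma$ be the first time $Y_n$ is in $D$. Comparing with two independent chains up to time $\sigma$, we get from any starting pair
$$\Pr(\sigma\le m)\ge p^m\delta^2(\nu\otimes\nu)(D)=:c_0 .$$
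Here $c_0>0$, because $D$ contains a neighbourhood of the diagonal.

Put $\bar V=\min(V,\eta)$. By (14), $\bar V(Y_n)$ is a supermartingale, and $\mathbf P\bar V\le\theta\bar V$ on $D$. Optional stopping at $\min(\sigma,m)+1$ gives
$$\mathbf P^{m+1}\bar V\le\bigl(1-c_0(1-\theta)\bigr)\bar V$$
both on and off $D$. Since $\rho\le C\bar V$, this proves (7). By the Borel–Cantelli lemma it also shows that, almost surely, $Y_n\in D$ for all large $n$.

For each fixed $j$, the process $\theta^{-n}V(Y_n)\mathbf 1\{Y_j,\dots,Y_{n-1}\in D\}$, $n\ge j$, is a nonnegative supermartingale by (14). It is therefore almost surely bounded. Hence $\sup_n\theta^{-n}V(Y_n)<\infty$ almost surely, which is (1). □

**REMARK 5.1.** By (7), $\sup_ne^{\alpha'n}\rho(X_n(x),X_n(x'))$ has a finite $s$-th moment whenever $s\ge1$ and $\alpha'<\alpha_0/s$. As in Theorem 5.1 of [10], any prescribed moment of the random constant is available at a smaller exponent.

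Our main application concerns L-mixing, and it includes the case $\Lambda=0$.

**THEOREM 5.2.** *Let $P$ be a hypersurface kernel satisfying the Doeblin condition.*

*i. There is a realization in which $g(X_n)$ is L-mixing for every Hölder continuous $g$ if and only if $\Lambda<0$.*

*ii. Suppose that $\Lambda>0$, and let $g$ be a smooth embedding of $\mathcal X$ in a Euclidean space. There is $c>0$ such that $\gamma_2(\tau)\ge c$ for all $\tau$ and all realizations. Moreover, the natural filtration of the stationary chain $(X_n)_{n\le0}$ is not standard.*

*Proof.* Let $\Lambda<0$ and take a realization satisfying (7). For a fixed $x_*$, the variable $g(T_n\cdots T_{n-\tau+1}x_*)$ is $\mathcal F^+_{n-\tau}$-measurable. Conditional expectation is a contraction in $L^q$, so
$$\gamma_q(\tau)\le2\sup_x\mathrm E^{1/q}\|g(X_\tau(x))-g(X_\tau(x_*))\|^q .$$
For Hölder $g$ this decays exponentially, by (7).

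Now take any realization. Let $X_0'\sim\pi$ be independent of $X_0$ and of the noise, and put $X_n'=X_n(X_0')$. Given $\mathcal F_0^+$, the variables $X_n$ and $X_n'$ are i.i.d. Hence
$$\mathrm E\|g(X_n)-g(X_n')\|^2\le2\gamma_2(n)^2.\tag{15}$$
Each $P(x,\cdot)$, and therefore $\pi$, gives mass at most $Ct^{d-1}$ to a ball of radius $t$. Thus $\mathrm E\rho_0^{-1/2}<\infty$.

By Assouad's theorem [1], a doubling metric space whose metric is raised to a power in $(0,1)$ has a bi-Lipschitz embedding in a Euclidean space. So there is a Hölder function $g$ with $\|g(x)-g(x')\|\ge\rho(x,x')^{\beta_1}$. If $g(X_n)$ is L-mixing, then (15) gives $\sum_n\mathrm E\rho_n^{\beta_1}<\infty$. By Jensen's inequality, $\mathrm E\log\rho_n\to-\infty$. On the other hand, summing (9) gives $\mathrm E\log W_n\ge n\Lambda-C$. Therefore $\Lambda<0$, and (i) is proved.

Let $\Lambda>0$. By Theorem 5.1(iii) and Jensen's inequality, every co-adapted coupling started from $\pi\otimes\pi$ satisfies
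$$\mathrm E\rho_n\ge(\mathrm E\rho_n^{-\beta})^{-1/\beta}\ge c>0,\tag{16}$$
with $c$ depending neither on $n$ nor on the coupling. A smooth embedding is bi-Lipschitz, so (15) gives the bound on $\gamma_2$.

Finally, a standard filtration is I-cosy, see [8]. In our setting this provides, for each $\epsilon>0$, two copies of $(X_n)_{n\le0}$ that are co-adapted, are independent up to some deterministic time, and have mean distance less than $\epsilon$ at time $0$. This contradicts (16). □

## 6. The sign of the exponent

We first show that reversibility guarantees a forgetting realization.

**THEOREM 6.1.** *A reversible hypersurface kernel satisfying the Doeblin condition has $\Lambda<0$.*

*Proof.* Given $X_0=x$, the pair $(X_1,X_2)$ has a smooth density on the manifold $\{(y,z):y\in Z_x,\ z\in Z_y\}$. The projection to $z$ is a submersion wherever $a(y,z)$ is nonzero on the tangent space of $Z_x$ at $y$. By (3) this holds almost everywhere. Hence $P^2(x,\cdot)$ and $\pi$ are absolutely continuous, and $\mu$ is absolutely continuous on $Z$.

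By reversibility $\mu$ is symmetric, so $(x,y)\mapsto\Phi(y,x)$ vanishes $\mu$-almost everywhere. Its differential along $Z$ then vanishes $\mu$-almost everywhere too. At such points its full differential equals $\chi(x,y)D\Phi(x,y)$ for a scalar $\chi$. In particular,
$$a(y,x)=\chi(x,y)\,b(x,y).$$
The function $\log|\chi(x,y)|=\log|D\Phi(y,x)|-\log|D\Phi(x,y)|$ is bounded and antisymmetric, so it has mean zero. Using the symmetry of $\mu$ again,
$$\Lambda=\iint\log\min_{w\neq0}\frac{H_y(w)}{|a(y,x)w|}\;P(y,dx)\,\pi(dy).$$

Fix $y$, and choose linearly independent $w_1,w_2\in\mathcal T_y$ with $H_y(w_i)=1$. The functions $h_i(x)=\log|a(y,x)w_i|$ have mean zero under $P(y,\cdot)$. They differ almost everywhere, by (3) applied to $w_1\pm w_2$. The inner integral is thus at most
$$-\int\max(h_1,h_2)\,P(y,dx)=-\frac12\int|h_1-h_2|\,P(y,dx)<0.\qquad\square$$

Without reversibility, even the Doeblin condition with $m=2$ and $\delta=1$ does not determine the sign. Write $e(s)=\exp(2\pi is)$ and $B_j(z)=(z-j/5)/(1-jz/5)$ for $1\le j\le4$. For positive integers $M,N$ put
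$$\Theta(z,z_1,z_2)=z^Mz_1\,B_1(zz_1)\,B_2(zz_2)\,B_3(zz_1^N)\,B_4(zz_2^N).$$
This has modulus one when its arguments do. So $e(\phi(u,x))=\Theta(e(u),e(x_1),e(x_2))$ defines a real-analytic function $\phi$ with values in $\mathbb R/\mathbb Z$. On $\mathcal X=\mathbb R^2/\mathbb Z^2$ consider
$$X_n=\bigl(U_n,\ \phi(U_n,X_{n-1})\bigr),\qquad U_n\ \text{i.i.d. uniform on }\mathbb R/\mathbb Z .\tag{17}$$

**THEOREM 6.2.** *The kernel of (17) is a hypersurface kernel, and $P^2(x,\cdot)$ is Lebesgue measure for every $x$. There is an absolute constant $C$ such that*
$$|\Lambda-\log(N/M)|\le C .$$

*Proof.* Let $f(y)=e(jy_1+ly_2)$ be a nontrivial character. If $l=0$, then $Pf=0$. If $l\ge1$, then $Pf(x)=F(e(x_1),e(x_2))$, where
$$F(z_1,z_2)=\int_0^1e(ju)\,\Theta(e(u),z_1,z_2)^l\,du .$$
This function is holomorphic near the closed bidisc, and $F(0,0)=0$ because of the factor $z_1$. Since $\Theta(0,z_1,z_2)=0$, the mean value property gives
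$$P^2f(x)=\int_0^1F\bigl(e(u),\Theta(e(u),e(x_1),e(x_2))\bigr)\,du=F(0,0)=0.$$
The case $l\le-1$ follows by conjugation. Hence $P^2(x,\cdot)$ is Lebesgue measure.

Take $\Phi(x,y)=y_2-\phi(y_1,x)$. Conditions (i) and (ii) of Definition 2.1 are clear. The zeros of $\Theta(\cdot,e(x_1),e(x_2))$ of modulus $1/5$ and $2/5$ determine $x$. So for $x'\ne x$ the analytic function $\phi(\cdot,x)-\phi(\cdot,x')$ is not identically zero. This is the first half of (iii).

Let $p_j(s)=\sum_{n\in\mathbb Z}(j/5)^{|n|}e(ns)>0$ be the Poisson kernel, and let $\mathbf k_1,\dots,\mathbf k_4$ be $(1,0),(0,1),(N,0),(0,N)$. At $y=(u,\phi(u,x))$ we have
$$-av=v_1+\sum_j(\mathbf k_j\cdot v)\,p_j(u+\mathbf k_j\cdot x),\qquad b=\Bigl(-M-\sum_jp_j(u+\mathbf k_j\cdot x),\ 1\Bigr).$$

Consider the functions $t_0+\sum_jt_jp_j(u+s_j)$, where $(t_0,\dots,t_4)$ is a unit vector and the $s_j$ are arbitrary phases. For $n\ge1$, the $n$-th Fourier coefficient is $\sum_jt_j\bigl(je(s_j)/5\bigr)^n$. The four nodes are distinct and nonzero, so by the Vandermonde determinant none of these functions vanishes identically. This gives the second half of (iii).

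These functions form a compact analytic family that does not depend on $M$ or $N$. By (∗), their mean logarithmic moduli are bounded above and below by absolute constants. The coefficient vector $(v_1,v_1,v_2,Nv_1,Nv_2)$ of $-av$ has length between $N|v|$ and $2N|v|$. Therefore $cN|v|\le H_x(v)\le CN|v|$. Also $M\le|b|\le CM$, and the shortest $w$ with $bw=1$ has length $1/|b|$. Thus $cN/M\le\kappa\le CN/M$. □

All the chains (17) are one-dependent when stationary. If $M/N$ is large, some realization forgets at an exponential rate of at least $\log(M/N)-C$. If $N/M$ is large, no realization forgets at all, and the filtration is not standard.

**REMARK 6.1.** For $\Lambda=0$, Theorems 5.1 and 5.2 exclude exponential forgetting and L-mixing of all Hölder functions. They do not decide whether slower forgetting is possible. We have also not shown that the supremum $-\Lambda$ is attained when $\Lambda<0$. In higher codimension a vector, rather than a scalar, is inherited at each step, and the one-step minimization (4) no longer applies.
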